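# The Value of State-Dependent Temperature Control in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained from the state-dependent temperature control of Gao, Xu and Zhou when the objective is a sum of $d$ copies of a nondegenerate one-dimensional function and the diffusion starts at a non-global local minimum. For a double well and a discount rate $\rho$ that is a negative power of $d$, we find the value function up to factors $d^{o(1)}$, with or without entropy regularization. To this precision, no feedback law beats a deterministic schedule while the budget $1/\rho$ is at most $d$. Beyond that threshold feedback gains a factor $(\rho d)^{-\gamma}$, provided the lowest temperature and the entropy weight are small enough. Here $\gamma\in(0,1)$ depends only on the double well. If the temperature may be lowered to $(\ln d)^{-3}$, the optimal time to reach the global basin is $d^{\gamma+o(1)}$ with feedback and $d^{\gamma/(1-\gamma)+o(1)}$ without it. For the test function of Gao, Xu and Zhou these exponents are $9/16$ and $9/7$. Under the same temperature condition, feedback needs only time $o(d)$ for any finite number of wells with a unique global minimizer, and no smaller power of $d$ suffices for all such functions.

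## 1. Introduction

A Langevin diffusion searches for the minimum of a non-convex function $f:\mathbb R^d\to\mathbb R$ by adding Brownian noise to gradient flow. The strength of the noise is the *temperature*. In classical simulated annealing the temperature is a deterministic function of time, which we call a *schedule*.

Gao, Xu and Zhou [8] let the temperature react to the state. They minimize the discounted integral of $f$, regularize by entropy as in [16], and obtain the optimal feedback law from a Hamilton–Jacobi–Bellman (HJB) equation. On a one-dimensional double well it outperforms three other algorithms. They identify the cost of solving the HJB equation as the obstacle in high dimensions. Tang, Zhang and Zhou [13] subsequently proved well-posedness of the equation and convergence as the regularization vanishes. Wang, Li, Wang and Zhang [17] have solved it numerically in up to six dimensions.

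Suppose the HJB equation could be solved for free. How much better than a schedule would its solution be? The answer is unclear because one scalar temperature must serve all $d$ coordinates. Heat that frees one coordinate from a bad well can drive another out of a good one.

Earlier work does not settle this. Optimal convergence exponents for slow cooling go back to Huse and Fisher [11] for two-level systems and to Catoni [2] for finite spaces. The diffusion estimates in [14] have constants exponential in $d$, and [12] stresses that low-temperature asymptotics can hide the dependence on dimension. Chen, Mikulincer, Reichman and Wein [3] prove lower bounds against adaptive temperatures, for the Metropolis process on specially constructed graphs. Closest in structure is the control of many identical Markov chains by one common action. There, deterministic controls are asymptotically optimal on a fixed horizon [9], while [5, 10] study whether the whole population can be brought to a target almost surely. Our question concerns horizons that grow with the population.

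We answer it for separable objectives $f(x)=\sum_i g(x_i)$, started at a non-global local minimum. The function $g$ has a bounded Lipschitz derivative, nondegenerate critical points and a unique global minimizer (Assumption 2.1). Let $g$ be a double well, let $\rho$ be a negative power of $d$, and let the lowest temperature and the entropy weight be small enough. Then, up to factors $d^{o(1)}$, the optimal cost is
$$d\,\min(1/\rho,\,d)^{\gamma}\quad\text{with feedback},\qquad d\,(1/\rho)^{\gamma}\quad\text{with a schedule}.$$
The exponent $\gamma$ depends on $g$, but the threshold $1/\rho=d$ does not. We also show that, when the temperature may be lowered to $(\ln d)^{-3}$, feedback reaches the global basin in sublinear time for any finite number of wells. Schedules admit no universal polynomial bound, even for two wells. To our knowledge these are the first matching upper and lower bounds in $d$ for the control problem of [8].

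Separable functions are of course easy to minimize one coordinate at a time. We use them to measure the method, and our controls use full knowledge of $g$, as the HJB solution does. Three ingredients are borrowed. Alternating noise with descent is the idea of basin hopping [15] and intermittent diffusion [4]. Our estimates for a single burst of heat are standard large deviations [7]. The passage from feedback to schedules is a counting argument of the Occam's razor type [1]. State-dependent annealing itself predates [8]; see [6].

Section 2 formulates the problem and defines $\gamma$. Section 3 states the theorems and proves the lower bounds. Section 4 constructs the controls and treats the example of [8]. Section 5 concludes.

## 2. Problem Background and Formulation

### 2.1. Temperature control for separable objectives

Let $f(x)=\sum_{i=1}^d g(x_i)$. The first assumption holds throughout.

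**Assumption 2.1.** The function $g\in C^1(\mathbb R)$ satisfies the following.

1. $|g'|\le G$, $g'$ is $L$-Lipschitz with $L\ge1$, and $\liminf_{|y|\to\infty}\operatorname{sgn}(y)g'(y)>0$.
2. There are finitely many critical points, and near each one $g$ is $C^2$ with $g''\ne0$.
3. There is a unique global minimizer $q$, with $g(q)=0$, and another local minimizer $p$.

**Assumption 2.2 (double well).** The critical points are exactly $p<0<q$.

We call local maximizers *barriers*. They cut the line into open *basins*. Let $g^*$ be the largest value of $g$ at a barrier and $g_*$ the smallest value at a non-global local minimizer. Put
$$\theta=1-g_*/g^*\in(0,1).$$

A control is a progressively measurable process $\beta$ with values in $U=[a,1]$, where $a>0$. The state satisfies
$$dX(t)=-\nabla f(X(t))\,dt+\sqrt{2\beta(t)}\,dW(t),\qquad X(0)=(p,\dots,p).$$
In the regularized problem of [8], one chooses probability densities $\pi(t,\cdot)$ on $U$, the state is driven by $\beta(t)=\int_U u\,\pi(t,u)\,du$, and the cost is
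$$J_\lambda=\mathbb E\int_0^\infty e^{-\rho t}\Big[f(X(t))+\lambda\int_U\pi(t,u)\ln\pi(t,u)\,du\Big]dt .$$
For $\lambda=0$ one chooses $\beta$ directly. Write $V_\lambda$ for the infimum of $J_\lambda$, and $\bar V_\lambda$ for the infimum over deterministic controls.

Let $N(t)$ be the number of coordinates outside the basin of $q$. Let $T$ be the infimum of the times $t$ at which some control achieves $\mathbb P(N(t)=0)\ge1/2$. Define $\bar T$ in the same way for schedules.

Throughout, $n=\ln d$, and $H(t)=\int_0^t\beta$ is the *heat* spent by time $t$. The positive constants $\kappa,C$ may change from line to line. They depend on $g$ and on fixed auxiliary parameters, but not on $d,a,\lambda$ or the control. A probability is *negligible* if it is $O(d^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible.

### 2.2. Pulses and the exponent $\gamma$

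For a continuous *forcing* $\xi$ with $\xi(0)=0$, consider
$$Y(t)=y-\int_0^t g'(Y(u))\,du+\xi(t).\tag{2.1}$$
We use three elementary facts.

* The solution increases if we increase $y$ or add a nondecreasing function to $\xi$.
* Changing $\xi$ by at most $\zeta$ on $[0,K]$ changes $Y$ by at most $\zeta e^{LK}$.
* If $g'(Y)\ge m$ on $[t_1,t_2]$, then
$$Y(t_2)-Y(t_1)\le \xi(t_2)-\xi(t_1)-m(t_2-t_1),\tag{2.2}$$
and symmetrically if $g'(Y)\le-m$.

A *pulse* of duration $K$ is a bounded measurable $b:[0,K]\to[0,\infty)$ whose clock $\tau_b(t)=2\int_0^tb$ ends at $1$. The *action* of an absolutely continuous $w:[0,1]\to\mathbb R$ with $w(0)=0$ is $\frac12\int_0^1\dot w^2$.

Under Assumption 2.2, let $I_p(b)$ be the infimum of the actions of those $w$ for which the forcing $w\circ\tau_b$ carries the solution from $p$ to $0$ within the pulse. Define $I_q(b)$ in the same way, starting from $q$. Set
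$$\gamma=\inf_b\frac{I_p(b)}{I_q(b)},\tag{2.3}$$
where $b$ ranges over pulses of all durations.

Replacing $\dot w$ by its positive part shows that nondecreasing $w$ suffice for $I_p$. If the duration is at most an integer $K$, then
$$p^2/2\le I_p(b)\le K(|p|+G)^2/2 .\tag{2.4}$$
For the lower bound, $w$ must rise by at least $|p|$. For the upper bound, some time interval of length at most $1$ carries clock at least $1/K$, and we let $w$ rise linearly by $|p|+G$ over it. The same bounds hold with $q$ in place of $p$.

**Lemma 2.3.** Let $\varphi_1,\varphi_2$ be Lipschitz, let $\xi$ be nondecreasing and absolutely continuous, and let
$$\dot y=-\varphi_1(y)+\dot\xi,\qquad \dot z=-\varphi_2(z)+k\dot\xi .$$
Suppose that $\psi\in C^1$ satisfies $\psi'\le k$ and $\psi'\varphi_1\ge\varphi_2\circ\psi$ on an interval. Then the inequality $z\ge\psi(y)$ persists as long as $y$ stays in that interval.

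*Proof.* We have $\frac{d}{dt}\psi(y)\le-\varphi_2(\psi(y))+k\dot\xi$. Apply Gronwall's inequality to $(\psi(y)-z)^+$. ∎

**Proposition 2.4.** Under Assumption 2.2, $0<\gamma\le\min(\theta,p^2/q^2)$. If
$$\frac{|g'(qv)|}{q}\le\frac{|g'(pv)|}{|p|}\qquad\text{for all }v\in[0,1],\tag{2.5}$$
then $\gamma=p^2/q^2$. Every value in $(0,1)$ occurs as $\gamma$.

*Proof.* Take $b\equiv1/(2K)$. A linear $w$ gives $I_p\le(|p|+GK)^2/2$, while $I_q\ge q^2/2$. Letting $K\to0$ gives $\gamma\le p^2/q^2$.

For the same pulse, the action of a path $Y$ is $\frac K2\int(\dot Y+g'(Y))^2dt$. Since $(\dot Y+g')^2\ge4\dot Yg'$, we get $I_q\ge2Kg(0)$. Time-reversed gradient flow, with short unit-speed segments at both ends, gives $I_p\le2K(g(0)-g(p)+o(1))$ as $K\to\infty$. Hence $\gamma\le\theta$.

For the lower bounds, use Lemma 2.3 with $\varphi_1=g'$, $\varphi_2(z)=-g'(-z)$, $y(0)=p$ and $z(0)=-q$. Then $-z$ solves (2.1) from $q$ with forcing $-k\xi$, and $z\ge-q$ at all times. For large $k$, the function $\psi(y)=-q+k(y-2p/3)$ satisfies the hypotheses on $[2p/3,p/3]$, and $\psi(p/3)\ge0$. So $z$ reaches $0$ whenever $y$ does, and $I_q\le k^2I_p$. Under (2.5) we may instead take $k=q/|p|$ and $\psi(y)=ky$ on $[p,0]$. This gives $\gamma\ge p^2/q^2$.

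Finally, let $\phi(0)=0$ and $\phi'(v)=\max\{\min(v,1-v),-1\}$. Given $-q<p<0$, put $g(y)=q^2/4-q^2\phi(y/q)$ for $y\ge0$ and $g(y)=q^2/4-p^2\phi(y/p)$ for $y\le0$. This double well satisfies (2.5) with equality. ∎

## 3. The Value of Temperature Control

### 3.1. A formal derivation and the main results

The following heuristic explains the exponents. A pulse at temperature $hb$ moves a coordinate from $p$ to $q$ with probability about $e^{-I_p/h}$, and from $q$ to $p$ with probability about $e^{-I_q/h}$. If $S$ pulses are to move most coordinates, the first probability must be at least $1/S$. The second is then at least $S^{-1/\gamma}$, so a schedule leaves about $dS^{1-1/\gamma}$ coordinates in the wrong well.

The heat itself costs about $dS$. Balancing this against $\rho^{-1}dS^{1-1/\gamma}$ gives $S=\rho^{-\gamma}$. Feedback can rescue about one coordinate per pulse, so it matters only when $S\ge dS^{1-1/\gamma}$. This means $S\ge d^\gamma$, or $1/\rho\ge d$.

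**Theorem 3.1.** Suppose Assumption 2.2 holds. Fix $\sigma>0$ and let $\rho=d^{-\sigma}$. As $d\to\infty$, uniformly in $0<a\le1/2$ and $0\le\lambda\le d$,
$$V_\lambda=d^{o(1)}\Big[\frac{ad+\lambda}{\rho}+d\min(1/\rho,d)^\gamma\Big],\qquad 
\bar V_\lambda=d^{o(1)}\Big[\frac{ad+\lambda}{\rho}+d\rho^{-\gamma}\Big].$$
In particular, $\bar V_\lambda/V_\lambda=d^{o(1)}$ if $\sigma\le1$. If $\sigma>1$, $a\le\rho$ and $\lambda\le\rho d$, then $\bar V_\lambda/V_\lambda=(\rho d)^{-\gamma}d^{o(1)}$.

**Theorem 3.2.** Suppose Assumption 2.2 holds and $0<a\le n^{-3}$. Then
$$T=d^{\gamma+o(1)},\qquad \bar T=d^{\gamma/(1-\gamma)+o(1)} .$$
For fixed $s>0$, the infimum of $\mathbb EN(d^s)$ over schedules is $d^{1+s-s/\gamma+o(1)}$. The infimum over all controls has the same exponent if $s<\gamma$, and is $O(d^{-k})$ for every $k$ if $s>\gamma$.

**Theorem 3.3.** Suppose only Assumption 2.1 holds. If $0<a\le n^{-3}$, then $T\le d^{\theta+o(1)}=o(d)$. For $\rho,a,\lambda$ as in Theorem 3.1,
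$$V_\lambda\le d^{o(1)}\Big[\frac{ad+\lambda}{\rho}+d^{1+\theta}\Big].$$

By Proposition 2.4 and Theorem 3.2, no bound $T\le d^{c+o(1)}$ with $c<1$ holds for all $g$. No bound $\bar T\le d^{c+o(1)}$ holds for all $g$, whatever the value of $c$.

### 3.2. Technical preliminaries

**Lemma 3.4.** For every control with values in $[0,1]$:

1. $\sup_t\mathbb E\cosh(\kappa X_i(t))\le C$. This remains true, with the same constants, if a sufficiently small constant is added to the drift.
2. If $\rho\le1$, then $\mathbb E\int_0^\infty e^{-\rho t}f(X(t))\,dt\ge\kappa d\,\mathbb E\int_0^\infty e^{-\rho t}\beta(t)\,dt$.

*Proof.* Write $\mathcal L_\beta\chi=\beta\chi''-g'\chi'$. For $\chi(y)=\cosh(\kappa y)$ with small $\kappa$, Assumption 2.1 gives $\mathcal L_\beta\chi\le C-\kappa^2\chi$, also after a small change of drift. Itô's formula gives part 1.

For part 2, choose $\chi\in C^2$ with compact support, equal to $(y-q)^2/2$ near $q$, with $\chi(p)=0$. Then $\mathcal L_\beta\chi-\rho\chi\ge\beta-Cg$. Near $q$ this follows from $g''(q)>0$. Elsewhere $g$ is bounded below and the other terms are bounded. By Itô's formula, $\mathbb E\int_0^\infty e^{-\rho t}(\mathcal L_\beta\chi-\rho\chi)(X_i)\,dt=0$. Sum over $i$. ∎

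From now on $\delta\in(0,1)$ is small. In particular it is less than one eighth of the distance between any two critical points. Let $m>0$ be the infimum of $|g'|$ over the points at distance at least $\delta/2$ from all critical points.

**Lemma 3.5.** Let $y$ be at distance at least $\delta$ from all barriers, and let $y_*$ be the minimizer in its basin. Suppose the forcing in (2.1) oscillates by at most $\delta/4$ on $[0,t]$. If $mt\ge|y-y_*|+1$, then $|Y(t)-y_*|\le\delta$. If $|y-y_*|\le\delta$, then $|Y-y_*|\le2\delta$ throughout $[0,t]$.

*Proof.* By (2.2), outside the $\delta/2$-neighborhoods of the critical points the solution cannot move against the drift by more than $\delta/4$. It therefore comes within $\delta/2$ of $y_*$ by time $(|y-y_*|+\delta/4)/m$, and afterwards stays within $3\delta/4$. The second assertion follows in the same way. ∎

Assumption 2.2 is in force for the rest of Section 3. The next lemma gives a safety margin that does not depend on the duration of the pulse.

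**Lemma 3.6.** Given $\varepsilon>0$, the following holds for all small $\delta$. If a nondecreasing absolutely continuous forcing $\xi$ carries $p+2\delta$ to $-2\delta$, then $(1+\varepsilon)\xi$ carries $p-2\delta$ to at least $2\delta$ in the same time.

*Proof.* Choose a small $r$ such that $g'$ increases on $[p-r,p+r]$ and decreases on $[-r,r]$. Let $m_1>0$ be the minimum of $g'$ on $[p+r,-r]$. Put
$$D(y)=\kappa\big(e^{L(y-p-r)/m_1}-1\big),$$
with $\kappa$ so small that $|D|\le r$ and $D'\le\varepsilon$ on $[p,0]$.

We claim that $g'(y+D(y))-g'(y)\le D'(y)g'(y)$ on $[p,0]$. On $[p,p+r]$ we have $D\le0$, and on $[-r,0]$ we have $D\ge0$. In both cases the left side is nonpositive and the right side is nonnegative. In between, the left side is at most $LD\le m_1D'\le g'D'$.

Lemma 2.3 thus applies with $\varphi_1=\varphi_2=g'$, $k=1+\varepsilon$ and $\psi(y)=y+D(y)$. Since $D(p)<0<D(0)$, for small $\delta$ we have $\psi(p+2\delta)\le p-2\delta$ and $\psi(-2\delta)\ge2\delta$. ∎

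We use Schilder's theorem in the following uniform form [7, Chapter 3, §2]. Let $B$ be a standard Brownian motion on $[0,1]$, and let $\mathcal K_I$ be the set of paths of action at most $I$. Given $\zeta,\varepsilon,I_0>0$, for all small $h$, all $I\le I_0$ and all $w\in\mathcal K_I$,
$$\mathbb P\big(\|\sqrt hB-w\|_\infty<\zeta\big)\ge e^{-(I+\varepsilon)/h},\qquad
\mathbb P\big(\operatorname{dist}(\sqrt hB,\mathcal K_I)\ge\zeta\big)\le e^{-(I-\varepsilon)/h}.\tag{3.1}$$

**Lemma 3.7.** Fix $\varepsilon>0$, then a sufficiently small $\delta$, then an integer $K$. There are $\zeta,h_0>0$ such that the following hold for every pulse $b$ of duration at most $K$ and every $h\le h_0$. Both statements concern all forcings within $\zeta$ of $\sqrt hB\circ\tau_b$, and both events depend only on $B$.

1. Outside an event of probability at most $e^{-I_p(b)/((1+\varepsilon)h)}$, no solution passes from $p+\delta$ to $-\delta$ during the pulse.
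2. On an event of probability at least $e^{-(1+\varepsilon)I_p(b)/h}$, every solution that starts at or above $p-\delta$ ends at or above $\delta$.

The mirror statements hold for the well at $q$, with $I_q(b)$.

*Proof.* Let $k=(1+\varepsilon)^{1/4}$, $I=I_p(b)$ and $\zeta=\delta e^{-LK}/12$. Take $\delta$ from Lemma 3.6 for the factor $k$. If $\|\sqrt hB-w\|_\infty<\zeta$, then replacing the forcing by $w\circ\tau_b$, from any starting time, changes a solution by at most $\delta$.

Suppose a passage occurs while $\sqrt hB$ is within $\zeta$ of some $w\in\mathcal K_{I/k^3}$. Keep only the positive part of $\dot w$ after the start of the passage. The resulting forcing carries $p+2\delta$ to $-2\delta$. By Lemma 3.6, $k$ times this forcing carries $p$ to $0$. Its action is at most $I/k<I$, a contradiction. Part 1 now follows from (3.1) and (2.4).

For part 2, take a nondecreasing $w\in\mathcal K_{kI}$ that carries $p$ to $0$. By Lemma 3.6, $kw\in\mathcal K_{k^3I}$ carries $p-2\delta$ to $2\delta$. The solution then stays at or above $2\delta$, since the drift there is positive. Apply (3.1) and (2.4) to $kw$.

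Neither this proof nor that of Lemma 3.6 uses the relative depths of the wells, so the mirror statements follow by reflection. ∎

### 3.3. Lower bounds

For $\eta>0$ and a schedule $\beta:[0,\infty)\to[0,1]$, consider the slightly tilted scalar diffusion
$$dY=(-g'(Y)+L\eta)\,dt+\sqrt{2\beta(t)}\,dW_1,\qquad Y(0)=p.$$
Let $e_\eta(S)$ be the infimum of $\mathbb P(Y(u)<-\eta)$ over all such schedules and all times $u$ with $\int_0^u\beta\le S$.

**Proposition 3.8.** For every $\alpha>1/\gamma$ there are $\eta,\kappa>0$ such that $e_\eta(S)\ge\kappa S^{1-\alpha}$ for all $S\ge1$.

*Proof.* **Constants.** Choose $\varepsilon\in(0,1)$ so that $\alpha_1=(1+\varepsilon)^2/\gamma$ satisfies $(\alpha_1-1)/(1-\varepsilon)\le\alpha-1$. Take $\delta$ from Lemma 3.7. By Lemma 3.4 there is $R>q$ with $\mathbb P(Y(t)\le R)\ge1/2$ for all $t$ and all small $\eta$. Choose an integer $K$ with
$$mK\ge R+|p|+1,\qquad (mK-|p|-1)^2\ge8K(|p|+G)^2 .$$
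Take $\zeta\le\delta/12$ and $h_0$ from Lemma 3.7 for duration $2K$. Finally take $\eta$ small, with $4KL\eta\le\zeta$.

We regard the tilt as part of the forcing. Call a time interval of length $K$ *quiet* if the stochastic integral stays within $\zeta$ of its initial value there. This has probability at least $\kappa$, and Lemma 3.5 applies on a quiet interval.

Set $\beta=0$ after time $u$. The drift at $-\eta$ is nonnegative, so $Y(u)\ge-\eta$ implies $Y\ge-\eta$ forever. It therefore suffices to bound from below the probability of
$$\Omega_*=\{Y(t)<-\delta\text{ for all large }t\}.$$

**Escapes and falls.** For $j\ge1$ let $h_j=2\int_{jK}^{(j+2)K}\beta$, so that $\sum_jh_j\le4S$. Define two events that depend only on the noise in the indicated intervals.

* $E_j$: during $[jK,(j+2)K]$, some solution passes from $p+\delta$ to $-\delta$, or remains in $[p+\delta,-\delta]$ for a time $K$.
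* $F_j$: the solution started from $R$ at time $(j-1)K$ is at most $p+\delta$ at time $(j+3)K$.

If $Y(jK)\le p+\delta$ and no $E_l$ with $l\ge j$ occurs, then $\Omega_*$ occurs. By (2.2), $E_j$ requires the noise to oscillate by a fixed positive amount. Hence
$$\mathbb P(E_j)\le2e^{-\kappa/h_j},\qquad\text{and so}\qquad \mathbb P(E_j)^\varepsilon\le Ch_j.\tag{3.2}$$
We claim that
$$\mathbb P(F_j)\ge\kappa\,\mathbb P(E_j)^{\alpha_1}.\tag{3.3}$$
The event $F_j$ occurs if the first and last of its four intervals are quiet and the noise on the middle two carries $q+\delta$ to at most $-\delta$. These three events are independent. If $h_j>h_0$, a sufficiently negative Gaussian increment achieves the last of them with probability at least $\kappa$. If $h_j=0$, there is nothing to prove.

Let $0<h_j\le h_0$, and let $b$ be the pulse $\beta(jK+\cdot)/h_j$ on $[0,2K]$. Remaining in $[p+\delta,-\delta]$ for a time $K$ requires a noise oscillation of at least $mK-|p|-1$. By (2.4) and the choice of $K$, this has probability at most $2e^{-I_p(b)/h_j}$. Lemma 3.7 therefore gives
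$$\mathbb P(E_j)\le3e^{-I_p(b)/((1+\varepsilon)h_j)},\qquad \mathbb P(F_j)\ge\kappa e^{-(1+\varepsilon)I_q(b)/h_j}.$$
Since $I_q(b)\le I_p(b)/\gamma$, this proves (3.3).

**The last fall.** Both $E_j$ and $F_j$ are impossible for large $j$. If $\sum_{j\ge1}(\mathbb P(E_j)+\mathbb P(F_j))<1/2$, then with probability at least $\kappa$ the interval $[0,K]$ is quiet and no $E_j$ occurs. In that case we are done.

Otherwise let $j_0$ be the largest index with $\sum_{j\ge j_0}(\mathbb P(E_j)+\mathbb P(F_j))\ge1/2$. For $j\ge j_0$, let $\Omega_j$ be the intersection of the three independent events
$$\{Y((j-1)K)\le R\},\qquad F_j,\qquad \bigcap_{l\ge j+3}E_l^c\cap\bigcap_{l\ge j+4}F_l^c .$$
Then $\Omega_j\subset\Omega_*$ and $\mathbb P(\Omega_j)\ge\mathbb P(F_j)/4$. Each outcome lies in at most four of the $\Omega_j$, so
$$\mathbb P(\Omega_*)\ge\tfrac1{16}\sum_{j\ge j_0}\mathbb P(F_j).$$
We are done if this sum is at least $1/4$. If not, $\sum_{j\ge j_0}\mathbb P(E_j)\ge1/4$. Put $x=(32CS)^{-1/(1-\varepsilon)}$, with $C$ from (3.2). The terms with $\mathbb P(E_j)\le x$ add up to at most $4CSx^{1-\varepsilon}=1/8$. Applying (3.3) to the others gives
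$$\sum_{j\ge j_0}\mathbb P(F_j)\ge\kappa x^{\alpha_1-1}\ge\kappa S^{1-\alpha}.\qquad∎$$

The next result transfers this bound to arbitrary controls, with a loss proportional to the heat spent.

**Proposition 3.9.** Fix $\eta,\Lambda>0$ and let $1\le S\le d^\Lambda$. For every control, w.o.p.,
$$N(t)\ge\tfrac12\,d\,e_\eta(S)-Sn^4\qquad\text{for all }t\le d^\Lambda\text{ with }H(t)\le S.$$

*Proof.* The heat $H$ increases strictly to infinity. By Lévy's characterization, $\int_0^t\sqrt{2\beta}\,dW=B(2H(t))$ for a standard $d$-dimensional Brownian motion $B$. Put $\Delta=n^{-2}$. W.o.p., every $B_i$ oscillates by at most $\eta/3$ on every subinterval of $[0,2S]$ of length $2\Delta$.

Let $\mathcal N$ be the set of pairs $(u,\hat H)$ of the following kind. The time $u\le d^\Lambda$ is a multiple of $\Delta$. The function $\hat H:[0,u]\to[0,S]$ is continuous, starts at $0$, and has slope $0$ or $1$ on each cell $[j\Delta,(j+1)\Delta]$. At most $S/\Delta$ cells have slope $1$, so $\ln|\mathcal N|\le CSn^3$.

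For a fixed pair, let $Y_i$ solve (2.1) from $p$ with forcing $L\eta t+B_i(2\hat H(t))$. The $Y_i$ are independent. Hence $Z=\#\{i:Y_i(u)<-\eta\}$ is binomial with mean at least $d\,e_\eta(S)$. Since $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, we have
$$\mathbb P\big(Z\le\tfrac12\mathbb EZ-Sn^4\big)\le e^{-Sn^4}.$$
So w.o.p. $Z\ge\frac12d\,e_\eta(S)-Sn^4$ for all pairs simultaneously.

Now fix an outcome in both overwhelming events, and a time $t$ as in the statement. Let $u=\Delta\lfloor t/\Delta\rfloor$ and $\hat H(j\Delta)=\Delta\lfloor H(j\Delta)/\Delta\rfloor$, interpolated linearly. This pair is in $\mathcal N$. Also $0\le H-\hat H\le\Delta$, because $H-\hat H$ is monotone on each cell.

The process $\tilde X_i=X_i-B_i(2H)+B_i(2\hat H)$ is within $\eta/3$ of $X_i$. It has the same noise as $Y_i$, and its drift is $-g'(X_i)\le-g'(\tilde X_i)+L\eta$. Therefore $\tilde X_i\le Y_i$ on $[0,u]$, and for large $d$,
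$$X_i(t)\le X_i(u)+G\Delta+\eta/3\le Y_i(u)+\eta .$$
Every coordinate counted by $Z$ is thus negative at time $t$. ∎

Now we prove the lower bounds in Theorems 3.1 and 3.2.

Let $0<s<\gamma$, and take $\alpha>1/\gamma$ with $\alpha s<1$. Apply Propositions 3.8 and 3.9 with $S=d^s$. For every control and fixed $\Lambda$, w.o.p.,
$$N(t)\ge\kappa d^{1+s-\alpha s}\qquad\text{for all }t\le d^\Lambda\text{ with }H(t)\le d^s.\tag{3.4}$$
Under a schedule the coordinates are independent, and each lies below its tilted version. So for *every* $s>0$ and $\alpha>1/\gamma$,
$$\mathbb P(X_i(t)<0)\ge\kappa d^{s-\alpha s}\qquad\text{whenever }H(t)\le d^s.\tag{3.5}$$
Since $H(t)\le t$, letting $\alpha\downarrow1/\gamma$ gives the lower bounds on $\mathbb EN(d^s)$ and $T$. If $s<\gamma/(1-\gamma)$, then (3.5) and independence give $\mathbb P(N(t)=0)\to0$ uniformly in $t\le d^s$. This bounds $\bar T$.

For Theorem 3.1, a density $\pi$ on $U$ with mean $\beta$ satisfies
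$$\int\pi\ln\pi\ge0,\qquad \int\pi\ln\pi+e\beta\ge1.$$
These are Gibbs' inequality relative to the uniform density on $[0,1]$ and the exponential density of rate $e$. Together with Lemma 3.4, $\beta\ge a$ and $\lambda\le d$, they give $J_\lambda\ge\kappa(ad+\lambda)/\rho$.

Next let $0<s<\gamma\min(\sigma,1)$, and take $\alpha>1/\gamma$ with $\alpha s<\min(\sigma,1)$. If $\mathbb P(H(1/\rho)>d^s)\ge1/2$, Lemma 3.4 gives $J_\lambda\ge\kappa d^{1+s}$. Otherwise the bound in (3.4) holds on all of $[0,1/\rho]$ with probability at least $1/3$. Since $f(X(t))\ge g(p)N(t)$, we again get
$$J_\lambda\ge\kappa d^{\sigma+1+s-\alpha s}\ge\kappa d^{1+s}.$$
For schedules, (3.5) allows the same argument for every $s<\gamma\sigma$. This proves the lower bounds. ∎

## 4. Algorithms and an Example

Let $a\le n^{-3}$ and $a_0=2n^{-3}$. Our controls run in *cycles*. A cycle begins with a heating phase of fixed duration $K$ at temperature $O(1/n)$, which may be *interrupted*. It ends with a *rest* at temperature $a_0$, for a total length of $K+n^6$. Any leftover time is added to the last rest. Call a coordinate *settled* if it is within $\delta$ of $q$.

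**Lemma 4.1.** Over any polynomial time horizon, the following holds w.o.p. At the end of each cycle every coordinate is within $\delta$ of a local minimizer. Moreover, the rest leaves it on the same side of every barrier that was at distance at least $\delta$ from it when the rest began.

*Proof.* By Gaussian tail bounds, w.o.p. no heating phase moves a coordinate by more than $\sqrt n$, and during rests the noise oscillates by at most $\delta/4$ on every interval of length $n$.

Within $\delta$ of a barrier $z$, the drift of $(X_i-z)^2$ during a rest is at least $2a_0$. The expected exit time from this neighborhood is thus at most $n^3$. By the Markov property, w.o.p. the coordinate exits during the first half of the rest. From then on, apply Lemma 3.5 on successive intervals with lengths in $[n/2,n]$. ∎

### 4.1. Two wells

**Proposition 4.2.** Suppose Assumption 2.2 holds, and fix $s,\varepsilon'>0$. For small $\delta$ and large $d$:

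1. Some schedule leaves each coordinate unsettled at time $d^s$ with probability at most $d^{s-s/\gamma+\varepsilon'}$.
2. If $s>\gamma$, some control has all coordinates settled at time $d^s$ w.o.p.

*Proof.* Fix a small $\varepsilon$ and a pulse $b$ with $I_p\le(1+\varepsilon)\gamma I_q$. Define $h$ by $(1+\varepsilon)^2I_p/h=sn$, and heat at temperature $a_0+hb$ in every cycle. In law, the noise is $\sqrt hB\circ\tau_b$ plus an independent term that is at most $\zeta$ w.o.p.

By Lemma 3.7, in an uninterrupted heating phase a coordinate starting within $\delta$ of $p$ ends at or above $\delta$ with probability at least $r_1$, and a settled coordinate reaches $\delta$ with probability at most $r_2$, where
$$r_1=\tfrac12d^{-s/(1+\varepsilon)},\qquad r_2=2d^{-s/((1+\varepsilon)^4\gamma)}.$$
There are $d^{s-o(1)}$ cycles. So the probability that a given coordinate never settles is negligible. The probability that it ever becomes unsettled again is at most $d^sr_2$ plus a negligible amount. This proves part 1.

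For part 2, take $\varepsilon$ so small that $dr_2\le1/2$ for large $d$. Add one feedback rule:

> Interrupt the heating as soon as a coordinate that began the cycle settled reaches $\delta$.

By Lemma 4.1, w.o.p. a settled coordinate is now settled at the end of every later cycle. Given the state at the start of a cycle, the uninterrupted paths of the coordinates are independent. Hence, for each unsettled coordinate, with conditional probability at least $r_1/2$ there is no interruption and that coordinate ends the heating phase at or above $\delta$. W.o.p., all coordinates therefore settle by time $d^s$. ∎

### 4.2. Any number of wells

With more wells, the same rule might be triggered constantly by coordinates in shallow intermediate wells. We avoid this by closing barriers in decreasing order of height, and by guarding a barrier only against coordinates that have already come back to $q$ from its side.

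**Proposition 4.3.** Under Assumption 2.1, for every $s>\theta$ and small $\delta$, some control has all coordinates settled at time $d^s$ w.o.p.

*Proof.* Choose $\omega>0$ with $(1+\omega)\theta<s$, then a small $\varepsilon$, then a small $\delta$, then a large $K$. Constants in $O(\varepsilon)$ depend only on $g$.

**The control.** Let $g^*=\ell_1>\dots>\ell_r$ be the distinct values of $g$ at barriers. Stage $\nu=1,\dots,r$ consists of $\lfloor d^s/n^7\rfloor$ cycles with the constant heating temperature
$$\beta_\nu=\frac{\ell_\nu}{(1+\omega)n}.$$
We describe the rules and estimates to the right of $q$. Their mirror images apply simultaneously on the left.

Let $q=y_0<y_1<\dots<y_M$ be the minimizers at or to the right of $q$, and let $z_j\in(y_{j-1},y_j)$ be the barriers. Between cycles, a coordinate has *index* $j\ge1$ if it is within $\delta$ of $y_j$, and index $0$ otherwise.

The $\nu$-th *gate* is the first barrier to the right of $q$ with height at least $\ell_\nu$; call it $z_{M_\nu+1}$. If there is none, there is no gate and $M_\nu=M$. Put $M_0=M$. A coordinate becomes *$\nu$-protected* at the first cycle boundary of stage $\nu$ at which its index is $0$.

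> During stages $\nu$ and $\nu+1$, interrupt the heating as soon as a $\nu$-protected coordinate comes within $\delta$ of the $\nu$-th gate.

On the event of Lemma 4.1, such a coordinate keeps index at most $M_\nu$ during these two stages. Since $M_r=0$, it suffices to show that w.o.p. every coordinate becomes $\nu$-protected, on both sides, in every stage $\nu$.

**One cycle.** For $j<k$ put $Q_{jk}=\sum_{l=j+1}^k(g(z_l)-g(y_{l-1}))$. Then $Q_{jk}\ge g(z_k)-g(y_j)$, with equality if $k=j+1$. At the current heating temperature $\beta$, define
$$u_{jk}=d^{\varepsilon}e^{-Q_{jk}/\beta},\qquad v_j=d^{-\varepsilon}e^{-(g(z_j)-g(y_j))/\beta},\qquad v_0=0.$$
All these numbers are at most $d^{-\varepsilon}$. In an uninterrupted heating phase, a coordinate of index $j$ satisfies two estimates.

* (a) It comes within $\delta$ of $z_k$, where $k>j$, with probability at most $u_{jk}/2$.
* (b) If $j\ge1$, then with probability at least $d^{\varepsilon/2}v_j$ it stays in $[y_{j-1}-\delta,y_j+2\delta]$ and ends at or below $z_j-\delta$.

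For (a), let $\Gamma'=(g')^+$. Then $\mathcal L_\beta e^{\Gamma/\beta}=\Gamma''e^{\Gamma/\beta}$ almost everywhere, so $\exp(\Gamma(X_i)/\beta-Lt)$ is a supermartingale. The probability is thus at most $e^{LK-(Q_{jk}-2G\delta)/\beta}$.

For (b), apply (3.1) to the following path. It moves at unit speed to $y_j-\delta$, climbs to $z_j+\delta$ by time-reversed gradient flow, moves at unit speed to $z_j-2\delta$, and then follows the gradient flow. Its forcing has $\frac14\int\dot\xi^2=g(z_j)-g(y_j)+O(\delta)$. Since $1/\beta=O(n)$, both (a) and (b) follow for small $\delta$.

For a gate $\nu$ in force, let $D_i$ be the index of coordinate $i$ if it is $\nu$-protected, and $0$ otherwise. Put $\psi(j)=u_{j,M_\nu+1}$, an increasing function of $j$. Call a cycle *safe* if, at its start, $\sum_i\psi(D_i)\le1/8$ for each of the at most four gates in force. A coordinate obeying (b) triggers no interruption itself. By (a) and independence, in a safe cycle a coordinate of index $j\ge1$ therefore satisfies
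$$\mathbb P(\text{it obeys (b) and there is no interruption})\ge\tfrac12d^{\varepsilon/2}v_j.\tag{4.1}$$
On this event its index drops to $j-1$, unless the conclusion of Lemma 4.1 fails.

A *breakdown* is a failure of that conclusion, a stage that ends with an unprotected coordinate, or an unsafe cycle. We show that each type has negligible probability of being the first breakdown. Lemma 4.1 covers the first type. The nonnegative test functions below are set to zero in all cycles after a breakdown, which preserves their upper bounds.

**Every coordinate becomes protected.** In stage $\nu$ all indices are at most $M_{\nu-1}$, and $g(z_k)\le\ell_\nu$ for $k\le M_{\nu-1}$. Put
$$c_k=d^{3(M-k+1)\varepsilon}e^{(g(z_k)-g_*)/\beta_\nu},\qquad \Phi(j)=\sum_{k=1}^jc_k .$$
For $1\le j<k$ we have $v_jc_j\ge d^{2\varepsilon}$ and $u_{jk}c_k\le d^{-\varepsilon}v_jc_j$. By (a) and (4.1), the expected change of $\Phi$ in a safe cycle from index $j\ge1$ is at most
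$$-v_jc_j+\sum_{k>j}u_{jk}c_k\le-1 .$$
Also $\Phi(M_{\nu-1})\le d^{(1+\omega)\theta+O(\varepsilon)}$. Within any $\lceil2\Phi(M_{\nu-1})\rceil$ cycles, the coordinate therefore becomes protected, or a breakdown occurs, with conditional probability at least $1/2$. The number of such blocks in a stage is at least a positive power of $d$. So the second type is negligible.

**Every cycle is safe.** Fix a gate $\nu$. Let $P$ be the Markov kernel on $\{0,\dots,M_\nu\}$ that moves from $j$ to $j-1$ with probability $v_j$, moves to a state at least $k>j$ with probability $u_{jk}$, and otherwise stays put. It maps nondecreasing functions to nondecreasing functions.

We claim the following for each fixed $k$ and large $d$. Let $\mathcal I$ be a set of at most $k$ coordinates, and let $\phi\ge0$ be nondecreasing. Conditionally on the start of a safe cycle, the new values $D_i'$ satisfy
$$\mathbb E\prod_{i\in\mathcal I}\phi(D_i')\le\prod_{i\in\mathcal I}P\phi(D_i).\tag{4.2}$$

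For a protected coordinate, let $O_i$ be the largest $l$ with $D_i<l\le M_\nu$ such that its uninterrupted path comes within $\delta$ of $z_l$. Put $O_i=D_i$ if there is no such $l$, or if the coordinate is unprotected. The $O_i$ are independent, and $D_i'\le O_i$. Write
$$\phi_i=\phi(D_i),\qquad e_i=\mathbb E\phi(O_i)-\phi_i,\qquad x_i=v_{D_i}\big(\phi(D_i)-\phi(D_i-1)\big),$$
with $x_i=0$ if $D_i=0$. The event in (4.1) has probability at least $kv_{D_i}$. So for each $i$, the left side of (4.2) is at most $\prod_l(\phi_l+e_l)-kx_i\prod_{l\ne i}\phi_l$. Averaging over $i$, it is at most
$$\prod_i(\phi_i+e_i)-\sum_ix_i\prod_{l\ne i}\phi_l.\tag{4.3}$$

By (a), the right side of (4.2) is at least $\prod_i(\phi_i-x_i+2e_i)$. Expand this product in the $e_i$. The constant term is at least $\prod_i\phi_i-\sum_ix_i\prod_{l\ne i}\phi_l$. Every other term is at least the corresponding term of $\prod_i(\phi_i+e_i)$, because $x_i\le d^{-\varepsilon}\phi_i$ and $2(1-d^{-\varepsilon})^k\ge1$. The product thus dominates (4.3), which proves (4.2).

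Let $D^*$ be the Markov chain with these kernels, started from $0$ at the beginning of stage $\nu$. Iterating (4.2) gives, at the start of each cycle of stages $\nu$ and $\nu+1$,
$$\mathbb E\prod_{i\in\mathcal I}\psi(D_i)\le\big(\mathbb E\psi(D^*)\big)^{|\mathcal I|}.\tag{4.4}$$

At temperature $\beta$, the invariant measure of $P$ normalized by $\mu_\beta(0)=1$ satisfies $\mu_\beta(l)v_l=\sum_{j<l}\mu_\beta(j)u_{jl}$. Induction on $l$ gives
$$e^{-g(y_l)/\beta}\le\mu_\beta(l)\le d^{3l\varepsilon}e^{-g(y_l)/\beta}.$$
During stage $\nu$ the law of $D^*$ is at most $\mu_{\beta_\nu}$. During stage $\nu+1$, invariance and $\beta_{\nu+1}<\beta_\nu$ give
$$\mathbb P(D^*=j)\le\sum_l\mu_{\beta_\nu}(l)\min\Big(1,\frac{\mu_{\beta_{\nu+1}}(j)}{\mu_{\beta_{\nu+1}}(l)}\Big)\le d^{O(\varepsilon)}e^{-g(y_j)/\beta_\nu}.$$
In both stages $\psi(j)\le d^\varepsilon e^{-(\ell_\nu-g(y_j))/\beta_\nu}$. Therefore
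$$\mathbb E\psi(D^*)\le d^{-1-\omega+O(\varepsilon)}\le d^{-1-\varepsilon}.$$

Expand $(\sum_i\psi(D_i))^k$, bound each repeated factor by $d^{-\varepsilon}$, and apply (4.4). Its expectation is at most $C_kd^{-k\varepsilon}$. Since $k$ is arbitrary, Markov's inequality and a union bound over cycles and gates show that the third type is negligible. ∎

### 4.3. Completion of the proofs

Propositions 4.2 and 4.3 give the upper bounds on $\mathbb EN(d^s)$, $T$ and $\bar T$. It remains to bound the discounted costs.

All controls below take values in $[a+\rho,1-\rho]$ for large $d$. They are built from deterministic temperature profiles switched at stopping times, so the state equation has a unique strong solution. Take $\pi(t,\cdot)$ uniform on $[\beta(t)-\rho,\beta(t)+\rho]$. This leaves the dynamics unchanged and adds the entropy cost
$$\lambda\rho^{-1}\ln\frac1{2\rho}=d^{o(1)}\lambda/\rho .$$

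If $a>n^{-3}$, use the constant temperature $a+\rho$. By Lemma 3.4 the running cost is at most $Cd/\rho\le Cn^3ad/\rho$, which suffices.

If $a\le n^{-3}$, use one of the preceding controls until time $d^s$, and the temperature $a+\rho$ afterwards. Let $r_0$ be the probability that a given coordinate is more than $2\delta$ from $q$ at some time in $[d^s,d^{s+\sigma+1}]$. By Lemma 3.5, applied as in Lemma 4.1, $r_0$ is at most the probability of being unsettled at time $d^s$, plus a negligible amount.

For $\chi(y)=(y-q)^2$ we have
$$\mathcal L_{a+\rho}\chi(y)\le2(a+\rho)-\kappa g(y)+C(1+|y|)\mathbf 1_{\{|y-q|>2\delta\}}.$$
Before time $d^s$ we use the moment bound of Lemma 3.4. Afterwards we use Itô's formula for $e^{-\rho t}\chi(X_i)$, followed by Hölder's inequality and the same moment bound. For any fixed $\varepsilon\in(0,1)$ this gives
$$\mathbb E\int_0^\infty e^{-\rho t}g(X_i(t))\,dt\le C\big(d^s+a/\rho+r_0^{1-\varepsilon}/\rho\big).$$

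For the schedule of Proposition 4.2, take $s=\gamma\sigma$. Then $r_0\le2d^{-(1-\gamma)\sigma+\varepsilon'}$, and letting $\varepsilon,\varepsilon'\downarrow0$ gives the bound on $\bar V_\lambda$. This also bounds $V_\lambda$.

For the feedback controls $r_0$ is negligible. Letting $s\downarrow\gamma$ gives the term $d^{1+\gamma}$ in Theorem 3.1, and letting $s\downarrow\theta$ gives the term $d^{1+\theta}$ in Theorem 3.3. This completes the proofs of all three theorems. ∎

### 4.4. The test function of Gao, Xu and Zhou

The double well in [8, Section 4] has $g(4)=0$ and
$$g'(y)=\begin{cases}-12,&y\le-6,\\ 4(y+3),&-6<y\le-2,\\ -2y,&-2<y\le2,\\ 2(y-4),&2<y\le6,\\ 4,&y>6.\end{cases}$$
It satisfies Assumptions 2.1 and 2.2 with $p=-3$ and $q=4$. For $v\in[0,1]$,
$$\frac{|g'(4v)|}{4}=\min\{2v,2(1-v)\}\le\min\{2v,4(1-v)\}=\frac{|g'(-3v)|}{3}.$$
Proposition 2.4 gives $\gamma=9/16$. Here the exponent is set by the distances to the barrier, and is smaller than the ratio $\theta=3/4$ of the barrier heights.

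For the sum of $d$ copies, with $\rho=d^{-\sigma}$, $a\le\rho$ and $\lambda\le\rho d$, we obtain the following, up to factors $d^{o(1)}$.

| | Best schedule | Best state-dependent control |
|---|---|---|
| Cost when $1/\rho\le d$ | $d\rho^{-9/16}$ | $d\rho^{-9/16}$ |
| Cost when $1/\rho\ge d$ | $d\rho^{-9/16}$ | $d^{25/16}$ |
| Time to the global basin | $d^{9/7}$ | $d^{9/16}$ |

**Remark 4.4 (The highest temperature).** The experiment in [8] allows temperatures up to $500$. A linear change of time turns a fixed cap $c$ for $g$ into the cap $1$ for $g/c$. This leaves $\gamma$ and $\theta$ unchanged, so the table holds for every fixed cap.

## 5. Conclusion

For sums of identical double wells, even the exact HJB feedback improves on the best schedule by only a factor $d^{o(1)}$ until the budget $1/\rho$ exceeds the dimension. Beyond that point, if the lowest temperature and the entropy weight are small enough, it gains a power of $d$. A simple interruption rule already attains the optimal exponent. When the temperature can be lowered to $(\ln d)^{-3}$, a staged version of that rule reaches the global basin in sublinear time for every separable objective satisfying Assumption 2.1.

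Our bounds match only up to factors $d^{o(1)}$, and they concern the continuous-time dynamics. We have not determined the exact exponent for more than two wells, nor whether the threshold $1/\rho=d$ survives interactions between coordinates.
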